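\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Many Step Stability Criterion for Max-Product Systems with Markovian Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Max-Product systems driven by a finite state Markov chain. Kordonis, Maragos and Papavassilopoulos proved that such a system is mean norm exponentially stable if and only if a given continuous, 1-homogeneous, positive definite function contracts in expectation over some fixed number of steps. We prove this criterion with one compactness estimate and one induction, whose step is a single line. The finite test for weighted maximum norms follows from one further inequality. The induction conditions on the beginning of the trajectory, so it also applies when the number of steps depends on the initial condition. It is therefore enough that, from each nonzero state and each mode, the expected value of the function falls below its initial value at least once.
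\end{abstract}

\end{frontmatter}

\section{Introduction}

Max-Plus systems describe the timing of synchronized events in production, transportation and queueing networks \citep{BCOQ}. Exponentiating the state turns them into Max-Product systems, and turns bounds on the growth rate into stability properties. \citet{KMP} studied both classes when the system matrix is selected by a finite state Markov chain. Their main result (Proposition~4, with its finite form, Corollary~3) characterizes mean norm exponential stability through Lyapunov functions that decrease over many steps.

In this work, a simpler proof of that result is given under the same assumptions. The original proof is elementary, but its sufficiency part iterates three different inequalities, and its finite form passes through an auxiliary Markov chain and a change of coordinates. Here the three iterations are replaced by a single induction (Proposition~\ref{main}), and the finite form is read off in the original coordinates (Corollary~\ref{test}). The same induction then shows that neither the number of steps nor the contraction factor has to be uniform in the initial condition (Proposition~\ref{pointwise}). No result of \citet{KMP} is assumed.

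Many step Lyapunov functions have a substantial literature. For deterministic systems see \citet{AP} and \citet{GGLW}, and for stochastic systems \citet{QCA}. Drift conditions with a state dependent number of steps are known in the ergodic theory of Markov chains \citep{MT}, and Proposition~\ref{pointwise} is a criterion of this kind.

We know of no other proof of the criterion for Max-Product systems. The closest arguments concern randomly switched linear systems. There, mean stability is described by the growth rate of the expected norms of matrix products \citep{OPJ}. For independent matrices, \citet[Proposition~5.5]{OM} convert a many step contraction into a one step Lyapunov function by a weighted sum. Both methods can be adapted to the present setting, and Remark~\ref{comparison} compares them with ours. The compactness estimate, the necessity argument and the idea of using monotonicity to test a single vector are those of \citet{KMP}.

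\subsection{Background}

Let $\mathbb{R}_+=[0,\infty)$. The Max-Product and Max-Plus matrix multiplications are, respectively,
\[
(\bs A\boxtimes\bs B)_{ij}=\max_l A_{il}B_{lj},\qquad
(\bs A\boxplus\bs B)_{ij}=\max_l\,(A_{il}+B_{lj}).
\]
A map $f$ on $\mathbb{R}_+^n$ is \emph{1-homogeneous} if $f(t\bs x)=tf(\bs x)$ for all $t\ge0$. For $\bs A\in\mathbb{R}_+^{n\times n}$, the map $\bs x\mapsto\bs A\boxtimes\bs x$ is continuous, 1-homogeneous and non-decreasing.

\subsection{Notation}

Inequalities are entrywise for vectors and pointwise for functions. We write $\|\bs x\|=\max_l|x_l|$ and $\bs1=(1,\dots,1)^T$. The state space and its compact unit sphere are
\[
X=\mathbb{R}_+^n\times\{1,\dots,M\},\qquad K=\{(\bs x,i)\in X:\|\bs x\|=1\}.
\]

\subsection{Problem Formulation}

Let $y_k$ be a Markov chain on the modes $\{1,\dots,M\}$, with transition probabilities $c_{ij}$, and let $\bs A(1),\dots,\bs A(M)\in\mathbb{R}_+^{n\times n}$. No irreducibility is assumed for the chain or the matrices. The system under study is
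\begin{equation}\label{sys}
\bs x_{k+1}=\bs A(y_k)\boxtimes\bs x_k .
\end{equation}
Expectation for the initial condition $(\bs x_0,y_0)=(\bs x,i)$ is denoted by $E_{\bs x,i}$.

\begin{definition}\label{def}
System \eqref{sys} is mean norm stable if $E_{\bs x,i}\|\bs x_k\|\to0$ for every $(\bs x,i)\in X$. It is mean norm exponentially stable, with rate $a>1$, if for some $L>0$
\[
E_{\bs x,i}\|\bs x_k\|\le La^{-k}\|\bs x\|\qquad\text{for all }(\bs x,i)\in X,\ k\ge0.
\]
\end{definition}

As in \citet{KMP}, the candidate Lyapunov functions are the functions $V:X\to\mathbb{R}_+$ which are:
\begin{itemize}
\item[\textit{P1.}] 1-homogeneous in $\bs x$;
\item[\textit{P2.}] continuous in $\bs x$;
\item[\textit{P3.}] zero exactly when $\bs x=0$.
\end{itemize}

\section{Max-Product Systems with Markovian Jumps}

Two standard facts are needed. The first compares homogeneous functions.

\begin{lemma}\label{cmp}
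Let $F,G:X\to\mathbb{R}_+$ satisfy (P1) and (P2), and let $G$ satisfy (P3). Then $F\le CG$ for some $C>0$.
\end{lemma}

\noindent\textit{Proof:} The ratio $F/G$ is continuous on the compact set $K$, hence bounded there. Homogeneity extends the inequality to $X$. \hfill$\square$

\medskip
The second is the Markov property. For $V$ satisfying (P1)--(P3), put $V_k(\bs x,i)=E_{\bs x,i}[V(\bs x_k,y_k)]$. Thus $V_0=V$ and, for $k\ge1$ and $j_0=i$,
\begin{equation}\label{paths}
V_k(\bs x,i)=\sum_{j_1,\dots,j_k}c_{j_0j_1}\cdots c_{j_{k-1}j_k}\,
V\big(\bs A(j_{k-1})\boxtimes\dots\boxtimes\bs A(j_0)\boxtimes\bs x,\,j_k\big).
\end{equation}
The sum is finite, so each $V_k$ satisfies (P1) and (P2). Splitting the paths at time $r$ gives
\begin{equation}\label{markov}
V_k(\bs x,i)=E_{\bs x,i}[V_{k-r}(\bs x_r,y_r)],\qquad 0\le r\le k.
\end{equation}

\section{$k$-Step Lyapunov Functions}

\subsection{A Fixed Number of Steps}

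The following is Proposition~4 of \citet{KMP}.

\begin{proposition}\label{main}
For any $V$ satisfying (P1)--(P3), these statements are equivalent:
\begin{itemize}
\item[(i)] System \eqref{sys} is mean norm exponentially stable.
\item[(ii)] For every $\delta\in(0,1)$ there is $k_0\ge1$ such that $V_k\le\delta V$ for all $k\ge k_0$.
\item[(iii)] $V_{k_0}\le\delta V$ for some $\delta\in(0,1)$ and some $k_0\ge1$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof:} By Lemma~\ref{cmp}, $b^{-1}\|\bs x\|\le V(\bs x,i)\le b\|\bs x\|$ for some $b>0$. Hence (i) holds if and only if there are $a>1$ and $C>0$ such that, for all $k\ge0$,
\begin{equation}\label{decay}
V_k\le Ca^{-k}V.
\end{equation}
(In either direction the rate is kept and the constant is multiplied by $b^2$.) Since $Ca^{-k}\to0$, (i) implies (ii), and (ii) contains (iii).

Assume (iii). Put $r=k_0$ and $a=\delta^{-1/r}>1$, so that $V_r\le a^{-r}V$. By Lemma~\ref{cmp}, some $C$ makes \eqref{decay} true for the finitely many $k<k_0$. If $k\ge k_0$ and \eqref{decay} holds for all smaller indices, then \eqref{markov} gives
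\begin{equation}\label{step}
V_k(\bs x,i)=E_{\bs x,i}[V_{k-r}(\bs x_r,y_r)]
\le Ca^{r-k}V_r(\bs x,i)\le Ca^{-k}V(\bs x,i).
\end{equation}
By induction \eqref{decay} holds for all $k$, which proves (i). \hfill$\square$

\begin{remark}\label{comparison}
\normalfont
Three other routes lead from (iii) to (i). Each also uses the comparison of $V$ with the norm and the Markov property.
\begin{itemize}
\item[(a)] \citet{KMP} first pass from (iii), by iteration, to a contraction of the norm over a longer time $N_0k_0$. They iterate this contraction along the division of $k$ by $N_0k_0$, and bound the remainder by iterating an estimate on the matrix entries. The proof above needs no second time scale and no matrix estimate. It also gives the rate $\delta^{-1/k_0}$ in place of $\delta^{-1/(N_0k_0)}$. The scalar system $x_{k+1}=\delta^{1/k_0}x_k$ shows that this rate cannot be improved.
\item[(b)] The method of \citet{OM} forms $W=\sum_{k<k_0}a^kV_k$, proves a one step inequality for $W$ by shifting the sum, compares $W$ with the norm, and concludes by induction. In \eqref{step} the induction is applied directly to the desired bound, and no auxiliary Lyapunov function is constructed.
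\item[(c)] One may show that $g_k=\max_K V_k/V$ is submultiplicative and apply Fekete's lemma, whose usual proof contains the division with remainder. This is the nearest relative of our argument. However, \eqref{step} requires no limit lemma and does not maximize $V_r/V$ over the initial condition.
\end{itemize}
All three routes use a $k_0$ common to all initial conditions. Section~\ref{variable} shows that \eqref{step} does not need one.
\end{remark}

We turn to the finite form of the criterion. Let $\bs p(1),\dots,\bs p(M)$ be vectors with positive entries, and let $\bs q(i)$ be the entrywise inverse of $\bs p(i)$. For $k\ge1$ and $j_0=i$, define
\[
S_k(i)=\sum_{j_1,\dots,j_k}c_{j_0j_1}\cdots c_{j_{k-1}j_k}
\big[\bs p(j_k)^T\boxtimes\bs A(j_{k-1})\boxtimes\dots\boxtimes\bs A(j_0)\boxtimes\bs q(i)\big].
\]

\begin{corollary}\label{test}
For any choice of the positive vectors $\bs p(i)$, system \eqref{sys} is mean norm exponentially stable if and only if $\max_iS_{k_0}(i)<1$ for some $k_0\ge1$.
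\end{corollary}

\noindent\textit{Proof:} The function $V(\bs x,i)=\bs p(i)^T\boxtimes\bs x$ satisfies (P1)--(P3). By \eqref{paths}, $V_k$ is non-decreasing in $\bs x$ and $V_k(\bs q(i),i)=S_k(i)$. Since $\bs x\le V(\bs x,i)\,\bs q(i)$, we get
\begin{equation}\label{corner}
V_k(\bs x,i)\le S_k(i)\,V(\bs x,i),
\end{equation}
with equality at $\bs x=\bs q(i)$, where $V=1$. Thus $V_{k_0}\le\delta V$ if and only if $\max_iS_{k_0}(i)\le\delta$, and Proposition~\ref{main} applies. \hfill$\square$

\begin{remark}
\normalfont
This proves Corollary~3 of \citet{KMP}. The matrix product printed there omits the factor $\bs A(j_0)$, which is needed to carry $\bs x_0$ to $\bs x_{k_0}$ and is restored here. For $k_0=1$ the test is the sufficient condition of their Corollary~2.
\end{remark}

\subsection{A State Dependent Number of Steps}\label{variable}

In \eqref{step}, the inequality $V_r\le a^{-r}V$ is used only at the initial condition $(\bs x,i)$. This yields a stronger criterion.

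\begin{proposition}\label{pointwise}
For any $V$ satisfying (P1)--(P3), statements (i)--(iii) are also equivalent to each of the following:
\begin{itemize}
\item[(iv)] System \eqref{sys} is mean norm stable.
\item[(v)] For every $(\bs x,i)\in X$ with $\bs x\ne0$, there is $r\ge1$ with $V_r(\bs x,i)<V(\bs x,i)$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof:} Clearly (i) implies (iv). Under (iv), $V_k(\bs x,i)\le bE_{\bs x,i}\|\bs x_k\|\to0$, which gives (v). Assume (v). The sets
\[
U_N=\bigcup_{r=1}^N\big\{(\bs x,i)\in K:(1+1/N)^r\,V_r(\bs x,i)<V(\bs x,i)\big\}
\]
are open in $K$, increase with $N$ and cover $K$. Hence $U_N=K$ for some $N$. Put $a=1+1/N$. By homogeneity, each $(\bs x,i)\in X$ has an $r\in\{1,\dots,N\}$ with $V_r(\bs x,i)\le a^{-r}V(\bs x,i)$.

By Lemma~\ref{cmp}, choose $C$ so that \eqref{decay} holds for $k<N$. For $k\ge N$, apply the induction step \eqref{step} at each $(\bs x,i)$ with its own $r$. This proves \eqref{decay} for all $k$, and hence (i). \hfill$\square$

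\begin{corollary}\label{modes}
For any choice of the positive vectors $\bs p(i)$, system \eqref{sys} is mean norm exponentially stable if and only if each mode $i$ has some $k_i\ge1$ with $S_{k_i}(i)<1$.
\end{corollary}

\noindent\textit{Proof:} Necessity is contained in Corollary~\ref{test}. For sufficiency, \eqref{corner} gives (v) with $r=k_i$. \hfill$\square$

\section{Max-Plus Systems with Markovian Jumps}

For completeness, we recover the almost sure bound of \citet[Proposition~5]{KMP}, by a variant of their summability argument. Consider
\[
\bs\xi_{k+1}=\bs B(y_k)\boxplus\bs\xi_k,\qquad\bs\xi_0\in\mathbb{R}^n,
\]
where each $\bs B(i)$ has entries in $\mathbb{R}\cup\{-\infty\}$. For $\gamma>0$, the vector $\bs x_k=\exp(\bs\xi_k)/\gamma^k$ solves \eqref{sys} with $\bs A(i)=\exp(\bs B(i))/\gamma$, the exponentials being entrywise.

\begin{proposition}
Let \eqref{sys} be mean norm exponentially stable with rate $a$, and let $1\le\theta<a$. Then $\theta^k\|\bs x_k\|\to0$ almost surely. If \eqref{sys} arises from a Max-Plus system as above, then almost surely $\bs\xi_k<k(\ln\gamma-\ln\theta)\bs1$ for all large $k$.
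\end{proposition}

\noindent\textit{Proof:} By Definition~\ref{def}, the series $\sum_k\theta^k\|\bs x_k\|$ has finite expectation. Its terms therefore tend to zero almost surely. In particular they are eventually less than $1$, and taking logarithms gives the second assertion. \hfill$\square$

\section{Numerical Example}

For a fixed $V$, condition (v) can hold within two steps while the least $k_0$ in (iii) is arbitrarily large.

\begin{example}
\normalfont
Take $n=1$, $M=3$, $c_{12}=c_{23}=c_{32}=1$ and $p(i)=1$. For $0<\rho<1$, let
\[
A(1)=\rho,\qquad A(2)=2\rho,\qquad A(3)=\rho/2.
\]
Multiplying along the unique path from each mode gives, for $k\ge1$,
\[
\big(S_k(1),S_k(2),S_k(3)\big)=
\begin{cases}
\rho^k\,(1,\,2,\,1/2)&\text{if $k$ is odd},\\
\rho^k\,(2,\,1,\,1)&\text{if $k$ is even}.
\end{cases}
\]
Corollary~\ref{modes} applies with $(k_1,k_2,k_3)=(1,2,1)$ for every $\rho$. A common number of steps requires $2\rho^{k_0}<1$. The least such $k_0$ is $69$ for $\rho=0.99$, and it tends to infinity as $\rho\to1$.
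\end{example}

\section{Conclusion}

The many step criterion for mean norm exponential stability of Max-Product systems with finite state Markovian jumps was derived from a compactness estimate and a single induction. Its finite form required one further use of monotonicity. The same induction, combined with a finite cover of the unit sphere, showed that one strict decrease in expectation from each nonzero initial condition is already sufficient.

\end{document}
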